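# Learning Arbitrary Lindbladian Dynamics without Feedback Takes One Entangling Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Lindbladians can be learned with product states and product measurements if later settings are chosen from earlier outcomes. We determine the cost of fixing all settings in advance. For an $n$-qubit generator of strength $\Gamma$ with at most $2^{k+1}-2$ Pauli jump directions, and fixed $k$, we prove that $\widetilde\Theta(n^k\Gamma^2/\varepsilon^2)$ such experiments are necessary and sufficient for small precision $\varepsilon$. For growing $k$, one round of feedback gives a superpolynomial saving. We then show that one layer of two-qubit gates on each side of the evolution removes the overhead. Preparing Bell pairs on one random pairing of the qubits, and measuring them on another, recovers every coefficient of any Lindbladian, sparse or not, from $\widetilde O(\Gamma^2/\varepsilon^2)$ experiments without feedback, ancillas or control. This optimal rate was previously reached with global Clifford circuits.

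---

A characterization experiment is easiest to run when its settings can be compiled before any data arrive. Product settings of this kind suffice for Pauli noise [1] and for local Lindbladians [2–4]. Zhou and Gong [5] recently learned sparse Lindbladians of unrestricted locality with product Pauli probes, at a cost independent of the number of qubits. Their protocol is also compiled in advance, except for one step: the settings that separate coherent from dissipative terms depend on the jump directions found earlier. The protocol of Ivashkov *et al.* [6] has the same dependence. We ask whether this feedback is necessary, and what minimal quantum resource can replace it.

The best protocol without feedback is due to Chen and Yu [7]. It learns arbitrary Lindbladians at a cost that matches the lower bounds of Ref. [2] up to logarithms, using random global Clifford circuits. Selective process tomography likewise relies on 2-designs [8]. Approximate designs are shallower, but their depth still grows with the system size [9]. For states, Bell measurements have been used to estimate Pauli observables [10], and constant-depth fidelity estimation is possible with mid-circuit measurement and feedforward [11]. Adaptivity is known to help in several state-learning problems [12–14].

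In this work we answer both questions. Without feedback, product probes pay a power of $n$ whose exponent grows with the sparsity, and we find that exponent. A single entangling layer then matches global Clifford circuits.

| Probes | Feedback | Generators | Shots |
|---|---|---|---|
| Product [5] | one round | sparsity $M$ | $\widetilde O(M^2\Gamma^2/\varepsilon^4)$ |
| Global Clifford [7] | none | arbitrary | $\widetilde\Theta(\Gamma^2/\varepsilon^2)$ |
| Product (Theorem 1) | none | $2^{k+1}-2$ jump directions | $\widetilde\Theta(n^k\Gamma^2/\varepsilon^2)$ |
| Bell pairs (Theorem 2) | none | arbitrary | $\widetilde\Theta(\Gamma^2/\varepsilon^2)$ |

*Notations.—* Hermitian Pauli strings $E_a$ carry labels $a\in\{I,X,Y,Z\}^n\cong\mathbb F_2^{2n}$, with $E_aE_b=\omega(a,b)E_{a+b}=(-1)^{[a,b]}E_bE_a$. The generator is
$$
\mathcal L(\rho)=-i\sum_{s\ne0}h_s[E_s,\rho]+\sum_{u,v\ne0}A_{uv}\Big(E_u\rho E_v-\tfrac12\{E_vE_u,\rho\}\Big)=\sum_{a,b}R_{a,b}E_a\rho E_b,
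$$
where $A\succeq0$. Thus $A_{uv}=R_{u,v}$ and $h_s=\operatorname{Im}R_{0,s}$. The jump directions form the set $S_D=\{u:A_{uu}>0\}$. As in Ref. [5], the sparsity $M$ is $|S_D|^2$ plus the number of Hamiltonian terms.

The learner knows a bound $\Gamma\ge\|\mathcal L^\dagger\|_{\infty\to\infty}$. This is the promise of Ref. [7]. It is implied by the promise $\Gamma\ge\Gamma_*:=2\|H\|_\infty+2\sum_{u,v}|A_{uv}|$ of Ref. [5], which our hard instances satisfy. The task is to estimate all $h_s$ and $A_{uv}$ within $\varepsilon\le\Gamma$, with probability at least $1-\delta$.

A shot prepares a state, applies $e^{t\mathcal L}$ once, and measures. A protocol is *nonadaptive* if all states, times and measurements are drawn before any outcome is seen. Its postprocessing is unrestricted. The notation $\widetilde O$ hides factors polylogarithmic in its argument and in $1/\delta$.

*The cost of product probes.—* Our first result quantifies the value of feedback.

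**Theorem 1** (Informal, see Theorems 3 and 4). *Fix $k\ge1$ and let $\varepsilon\le2^{-k-5}\Gamma$. Learning Lindbladians with $|S_D|\le2^{k+1}-2$ by nonadaptive product probes takes $\widetilde\Theta(n^k\Gamma^2/\varepsilon^2)$ shots and $\widetilde\Theta(n^k\Gamma/\varepsilon^2)$ total evolution time.*

The lower bound allows arbitrary single-qubit states, single-qubit measurements and evolution times, while the upper bound uses Pauli settings. The formal bounds also cover growing $k$. Take $k=\lfloor\log_2n\rfloor$, $\Gamma=2^{k+3}$ and $\varepsilon=1/4$. Then Ref. [5] learns our hard instances in $\operatorname{poly}(n)$ shots, whereas nonadaptive product probes need $n^{(1-o(1))\log_2n}$.

The hard instance hides a set $J$ of $k$ qubits. Its Hamiltonian is one $Z$-string on all the other qubits, and its dissipator cancels the coherent rotation except on operators that are off-diagonal at every qubit of $J$. A probe must therefore detect $Z$ errors on $J$ and erase them everywhere else. No qubit can do both, by the usual trade-off between which-way information and visibility [15]. Cancelling a Hamiltonian signal by dissipative cross terms is an idea from the lower bounds for local generators in Refs. [3,7]. The hidden set is what turns it into a gap between adaptive and nonadaptive protocols.

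*The Bell-pair protocol and performance guarantee.—* Algorithm 1 removes the overhead.

> **Algorithm 1: Reconstruction from Bell pairs** ($n$ odd; see Sec. IV D for even $n$).
>
> *Data collection.* Every shot uses an independent random time from Sec. I A.
> 1. Run same-Pauli shots in the bases $X^n$ and $Z^n$, and in random product Pauli bases.
> 2. For each remaining shot, draw two independent random pairings, each leaving one qubit single. Give each pair a random Bell basis and each single qubit a random Pauli basis.
> 3. Redraw the Bell bases on each cycle formed by the two pairings until the cycle is twisted (Sec. IV A).
> 4. Prepare a random basis state of the first pairing, evolve, and measure in the basis of the second.
>
> *Postprocessing.*
>
> 5. From step 1, compute a candidate list $U$ and the diagonal coefficients (Lemma 2).
> 6. For distinct $a,b\in U$, estimate $R_{a,b}$ by a median of means of Eq. (S9). Set all other coefficients to zero.

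**Theorem 2** (Informal, see Theorem 5). *Algorithm 1 learns every Lindbladian of strength at most $\Gamma$ from $\widetilde O(\Gamma^2/\varepsilon^2)$ nonadaptive shots and $\widetilde O(\Gamma/\varepsilon^2)$ total evolution time, with polynomial classical processing.*

Both costs are independent of $n$ and of the sparsity, and both are optimal up to logarithms [2,7]. Preparation and readout each use one layer of CNOT gates, which is minimal by Theorem 1. The gate count per shot is below $n$, and Theorem 3 shows that $\Omega(n)$ gates are needed for an $n$-independent cost. The same proof estimates the whole $\chi$-matrix of any channel entrywise from $\widetilde O(\varepsilon^{-2})$ uses.

To see why the protocol works, recall that Ref. [5] isolates $R_{a,a+s}$ by preparing a uniformly random $E_q$ and measuring $E_{q+s}$. This requires knowing $s$. Product bases that differ at every site offer some pair $(q,q+s)$ for every $s$, but this $q$ is trivial outside the support of $s$.

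Two different pairings instead chain the qubits into long loops, as in entanglement swapping, and $q$ spreads along them. The resulting $q$ is not uniform, because its density of identity letters fluctuates too much. We correct for this with a second Legendre kernel, acting on that density as the kernel of Ref. [5] acts on time.

*Conclusions.—* The feedback in product-probe Lindbladian learning is necessary for efficiency, and one layer of Bell pairs replaces it at the optimal rate. Our protocol assumes ideal preparation and readout and the ability to pair any two qubits. We leave open whether constant depth suffices on a line. Our two product-probe bounds also differ by a factor $2^{O(k^2)}$, which matters when the sparsity grows.

---

# Supplementary Materials

## I. Learning from settings fixed in advance

This section collects tools from Refs. [1,5,7] in the form we need. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

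### A. Trace responses

We use the one-sided derivative estimator of Ref. [5, Supplementary Sec. I F]. For each integer $r\ge1$ it provides a random time $t\in[0,1/(2\Gamma)]$ and a weight $\kappa=\kappa(t)\in\{\pm B\}$, where $B\lesssim\Gamma r^3$, such that
$$
\big|\mathbb E[\kappa\,g(t)]-g'(0)\big|\le\zeta:=2^{-r}B\qquad\text{whenever }|g^{(\ell)}|\le\Gamma^\ell\text{ for all }\ell. \tag{S1}
$$

A *setting* is a pair $(\mathsf P,\mathsf M)$ of maximal commuting subspaces of labels. Its shot prepares a uniformly random joint eigenstate of $\mathsf P$, evolves for time $t$, and measures $\mathsf M$. For $q\in\mathsf P$ with $q+s\in\mathsf M$, let $Z_{q,q+s}$ be the prepared eigenvalue of $E_q$ times the measured eigenvalue of $E_{q+s}$. Define
$$
Y_s(q):=\kappa\,\overline{\omega(q,s)}\,Z_{q,q+s},\qquad f_s(a):=\omega(a,a+s)R_{a,a+s}.
$$
Also write $e^{t\mathcal L}(\rho)=\sum_{a,b}\chi_{a,b}(t)E_a\rho E_b$. The matrix $\chi(t)$ is positive semidefinite with trace one.

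**Lemma 1** (A shot samples the Walsh transform of a fixed-sum block). *For every setting with $q\in\mathsf P$ and $q+s\in\mathsf M$,*
$$
\Big|\mathbb E\,Y_s(q)-\sum_bf_s(b)(-1)^{[b,q]}\Big|\le\zeta. \tag{S2}
$$
*Moreover, $|\mathbb E[\kappa\chi_{a,b}(t)]-R_{a,b}|\le\zeta$ and $\sum_b|f_s(b)|\le3\Gamma$.*

*Proof.* The input state, weighted by its $E_q$-eigenvalue, averages to $2^{-n}E_q$. At time $t$ the mean of $Z_{q,q+s}$ is therefore $g(t)=2^{-n}\operatorname{Tr}(E_{q+s}e^{t\mathcal L}(E_q))$. Moving $\mathcal L^\ell$ onto $E_{q+s}$ gives $|g^{(\ell)}|\le\Gamma^\ell$. Since
$$
E_bE_qE_{b+s}=(-1)^{[b,q]}\omega(b,b+s)\,\omega(q,s)E_{q+s},
$$
we have $g'(0)=\omega(q,s)\sum_bf_s(b)(-1)^{[b,q]}$. Equation (S1) now gives Eq. (S2).

By Walsh inversion, each $\chi_{a,b}(t)$ is an average of such responses with unit-modulus weights. This proves the second claim and shows that $|R_{a,b}|\le\Gamma$. Finally, positivity gives $\sum_{b\ne0,s}|A_{b,b+s}|\le\operatorname{Tr}A=-R_{0,0}\le\Gamma$. ∎

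### B. Candidate labels

In a *same-Pauli* shot, $\mathsf P=\mathsf M$ is a product basis $\beta\in\{X,Y,Z\}^n$. Let $\alpha_\beta(a)\in\mathbb F_2^n$ mark the sites where $a$ anticommutes with $\beta$. The observed pattern $y$ of sign flips is distributed as $\alpha_\beta(a)$, with $a$ drawn from $\chi_{a,a}(t)$ [5, Supplementary Sec. II A].

**Lemma 2** (Same-Pauli shots give the candidates and the diagonal; Refs. [1,7]). *Let $2\zeta\le\xi\le\Gamma$. With probability $1-\delta/2$, $\widetilde O(B^2/\xi^2)$ nonadaptive same-Pauli shots yield:*

1. *a list $U$ of size $\widetilde O(B^4/\xi^4)$ that contains $a$ and $b$ whenever $|R_{a,b}|>\xi$;*
2. *estimates of $R_{u,u}$ within $\xi$ for all $u\in U$.*

*Proof.* Put $\bar\chi=\mathbb E\chi(t)$ and $p_*=(\xi/2B)^2$. If $|R_{a,b}|>\xi$, then
$$
\xi/2\le B\,\mathbb E|\chi_{a,b}(t)|\le B\sqrt{\bar\chi_{a,a}\bar\chi_{b,b}},
$$
so $\bar\chi_{a,a},\bar\chi_{b,b}\ge p_*$. At most $1/p_*$ labels are this heavy. Hence $O(p_*^{-1}\log(2/(p_*\delta)))$ shots in the bases $Z^n$ and $X^n$ reveal the $X$-part and the $Z$-part of each. Let $U$ consist of all combinations of observed parts.

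For uniformly random $\beta$, the mean of $(-1/2)^{|\alpha_\beta(a+u)|}$ is $\mathbf 1\{a=u\}$. Thus $\kappa(-1/2)^{|y+\alpha_\beta(u)|}$ has mean $\mathbb E[\kappa\chi_{u,u}(t)]$ and modulus at most $B$. Hoeffding's inequality and a union bound over $U$ finish the proof. ∎

We also use the median of means. A random variable with second moment at most $v\ge\varepsilon^2$ has its mean estimated within $\varepsilon/2$, with failure probability $\delta'$, from $O(v\varepsilon^{-2}\log(2/\delta'))$ samples.

## II. The lower bound

Call a shot *$m$-entangling* if there is a set $W$ of at most $m$ qubits such that both the state and the POVM are tensor products of one factor on $W$ and one factor on each remaining qubit. The set may change between shots, and each factor may include private ancillas. Product probes are the case $m=0$.

### A. The hard instances

Let $1\le k<n$ and $\varepsilon\le2^{-k-5}\Gamma$, and set
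$$
D=2^{k+1}-2,\quad\gamma=2^{-k-3}\Gamma,\quad\theta=2\varepsilon\le\gamma/2,\quad g=D\gamma\ge\Gamma/8,\quad\Omega=2^{k+1}\theta.
$$
For a set $a$ of qubits write $Z_a=\prod_{i\in a}Z_i$. For $J\subset[n]$ with $|J|=k$, put $Q=Z_{[n]\setminus J}$ and
$$
\begin{aligned}
\mathcal L_{J,0}(\rho)&=\gamma\sum_{\varnothing\ne a\subseteq J}\big(Z_a\rho Z_a+Z_aQ\rho QZ_a-2\rho\big),\\
\mathcal L_{J,\pm}(\rho)&=\mathcal L_{J,0}(\rho)\mp i\theta\sum_{a\subseteq J}(-1)^{|a|}Z_a[Q,\rho]Z_a .
\end{aligned}
$$
The term $a=\varnothing$ is the Hamiltonian $H=\pm\theta Q$. Each nonempty $a$ contributes a $2\times2$ block of $A$ with diagonal entries $\gamma$ and off-diagonal entries $i\theta$ and $-i\theta$. The anticommutator terms of the two off-diagonal entries cancel, and the block is positive semidefinite. So $\mathcal L_{J,\pm}$ is a Lindbladian with $|S_D|=D$ and $\Gamma_*=2\theta+2D(\gamma+\theta)\le\Gamma$.

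**Lemma 3** (The difference and the mean of the two evolutions). *Let $\Phi_\pm=e^{t\mathcal L_{J,\pm}}$, and let $\Pi_J$ be the composition of the maps $\rho\mapsto(\rho-Z_i\rho Z_i)/2$ over $i\in J$. Then*
$$
(\Phi_+-\Phi_-)(\rho)=e^{-gt}\sin(\Omega t)\,\Pi_J(-i[Q,\rho]).
$$
*The channel $(\Phi_++\Phi_-)/2$ conjugates by $Z_aQ^b$, for $a\subseteq J$ and $b\in\{0,1\}$, with probabilities $w_{a,b}$ that satisfy*
$$
\sqrt{w_{a,0}w_{a,1}}\ge2^{-k-2}\gamma t\,e^{-gt/2}.
$$

*Proof.* All these maps are diagonal on the matrix units $|x\rangle\langle x'|$. Define the *type* of a matrix unit as the restriction of $x+x'$ to $J$, together with the parity of $x+x'$ outside $J$.

The $\theta$-term vanishes except on type $(1^k,\text{odd})$. There its eigenvalue is $\mp i\Omega\sigma$, with $\sigma=\langle x|Q|x\rangle$, and $\mathcal L_{J,0}$ has eigenvalue $-g$. The map $\Pi_J(-i[Q,\cdot])$ has eigenvalue $-2i\sigma$ on this type and vanishes on all others. This proves the first claim.

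For the second, write $\mathcal L_{J,\pm}=\frac12\mathcal L_{J,0}+\mathcal L'_\pm$. Each $\mathcal L'_\pm$ is a Lindbladian because $\theta\le\gamma/2$. The eigenvalues of the channel $\Phi'=(e^{t\mathcal L'_+}+e^{t\mathcal L'_-})/2$ depend only on the type. Hence $\Phi'$ is a mixture of conjugations by the $Z_aQ^b$, and its identity weight is the mean eigenvalue over the $2^{k+1}$ types.

The only eigenvalue that can be negative is $e^{-gt/2}\cos\Omega t$. The types $(0^k,\text{odd})$ and $(0^k,\text{even})$ contribute $e^{-gt/2}$ and $1$. So the identity weight is at least $2^{-k-1}$.

The commuting factor $e^{t\mathcal L_{J,0}/2}$ applies $D$ kinds of Poisson jumps, each at rate $\gamma/2$. It produces $I$ with probability at least $e^{-gt/2}$. It produces each $Z_aQ^b$ with $a\ne\varnothing$ with probability at least $e^{-gt/2}\gamma t/2$. Through two jumps, it produces $Q$ with probability at least $e^{-gt/2}(\gamma t/2)^2$. Multiplying by $2^{-k-1}$ proves the claim. ∎

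### B. One probe is sensitive to few hidden sets

**Lemma 4** (Total sensitivity of a shot). *For an $m$-entangling shot of duration $t$, let $p_{J,\pm}$ be the outcome distributions and let $\Delta_J=\sum_y(p_{J,+}-p_{J,-})^2/(p_{J,+}+p_{J,-})$. Then*
$$
\sum_{|J|=k}\Delta_J\le2^{4k+9}\binom{m+k}{k}\frac{\varepsilon^2}{\Gamma}\min\{t,3/\Gamma\}.
$$

*Proof.* For $i\notin W$, let $\rho_i$ and $\{M^i_{y_i}\}$ be the local state and POVM, and put
$$
P_i(y_i)=\operatorname{Tr}(M^i_{y_i}\rho_i),\qquad P_i'(y_i)=\operatorname{Tr}(M^i_{y_i}Z\rho_iZ),\qquad F_i=\sum_{y_i}\sqrt{P_iP_i'}\le1.
$$
Cauchy–Schwarz gives $|\operatorname{Tr}(M^i_{y_i}Z\rho_i)|\le\sqrt{P_iP_i'}$.

Let $P^W_{a,b}$ be the distribution of the outcome on $W$ when its input is conjugated by $Z_aZ_{W\setminus J}^b$. Define
$$
G=\Big(2^{-|J\cap W|}\sum_{a\subseteq J\cap W}\sqrt{P^W_{a,0}P^W_{a,1}}\Big)\prod_{i\notin J\cup W}\sqrt{P_iP_i'}.
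$$
The bracket sums to at most one over the outcomes on $W$. The first part of Lemma 3, with Cauchy–Schwarz on $W$ and on each site outside $J\cup W$, gives
$$
|p_{J,+}-p_{J,-}|\le2\Omega t\,e^{-gt}\,G\prod_{i\in J\setminus W}\frac{|P_i-P_i'|}{2}. \tag{S3}
$$
The second part, with the arithmetic–geometric mean inequality applied to the terms $b=0,1$, gives
$$
p_{J,+}+p_{J,-}\ge\gamma t\,e^{-gt/2}\,G\prod_{i\in J\setminus W}\frac{P_i+P_i'}{2}.
$$
At each site,
$$
\sum_{y_i}\frac{(P_i-P_i')^2}{2(P_i+P_i')}\le\sum_{y_i}\big(\sqrt{P_i}-\sqrt{P_i'}\big)^2=2(1-F_i).
$$
Combining these bounds,
$$
\Delta_J\le\frac{2^{k+2}\Omega^2}{\gamma}\,te^{-gt}\prod_{i\in J\setminus W}(1-F_i)\prod_{i\notin J\cup W}F_i .
$$
The double product sums to one as $J\setminus W$ ranges over all subsets of $[n]\setminus W$. Each such subset arises from at most $\binom{m+k}k$ sets $J$. Finally, $2^{k+2}\Omega^2/\gamma=2^{4k+9}\varepsilon^2/\Gamma$ and $te^{-gt}\le\min\{t,3/\Gamma\}$. ∎

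**Theorem 3** (Lower bound without feedback). *Let $1\le k<n$ and $\varepsilon\le2^{-k-5}\Gamma$. Suppose a nonadaptive protocol with $m$-entangling shots estimates the Hamiltonian coefficients of every $\mathcal L_{J,\pm}$ within $\varepsilon$, with probability at least $2/3$. Then its worst-case number of shots $N$ and total evolution time $T$ satisfy*
$$
\min\{N,\Gamma T\}\ge2^{-4k-14}\,\frac{\binom nk}{\binom{m+k}k}\,\frac{\Gamma^2}{\varepsilon^2}.
$$

*Proof.* Fix the random seed, so that the shots are independent. The Bhattacharyya coefficient of one shot under the two signs is at least $1-\Delta_J/2$, and these coefficients multiply. The total variation distance between the two records therefore obeys $\mathrm{TV}_J^2\le\sum_{\text{shots}}\Delta_J$.

Since $\theta=2\varepsilon$, a successful estimate determines the sign. Hence $\mathbb E\,\mathrm{TV}_J\ge1/3$ for every $J$, where the mean is over the seed. Summing $\mathbb E\,\mathrm{TV}_J^2\ge1/9$ over $J$ and applying Lemma 4 gives
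$$
\frac19\binom nk\le2^{4k+9}\binom{m+k}k\frac{\varepsilon^2}{\Gamma^2}\min\{\Gamma T,3N\}.\qquad∎
$$

A shot with $j$ two-qubit gates is $2j$-entangling. At fixed $\varepsilon/\Gamma\le2^{-6}$, the case $k=1$ thus shows that an $n$-independent shot count requires $j=\Omega(n)$.

For product Pauli settings the obstruction is exact. If site $i$ is prepared and measured in the same basis $X$ or $Y$, then $P_i$ and $P_i'$ have disjoint supports. Otherwise they are equal. By Eq. (S3), each setting is sensitive to at most one $J$. So for any list of fewer than $\binom nk$ product Pauli settings, two generators with opposite Hamiltonians give identical statistics at all times.

## III. A matching product protocol

Let $\eta_p$ be the distribution of a letter that is uniform on $\{I,X,Y,Z\}$ with probability $p$ and equals $I$ otherwise. The next lemma uses the halving argument behind partial identification [16].

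**Lemma 5** (Few labels are separated by few sites). *Let $k\ge1$, and let $f$ be a real function on Pauli labels with fewer than $2^{k+1}$ nonzero values. If the letters of $q$ are independent with law $\eta_p$, then*
$$
\mathbb E\Big(\sum_af(a)(-1)^{[a,q]}\Big)^2\ge2^{-O(k^2)}p^k\|f\|_2^2 .
$$

*Proof.* For a set $T$ of sites, let $f_T$ be obtained from $f$ by summing out the other sites. Put $\Theta=\max_{|T|\le k}\|f_T\|_1$. We claim that $\|f\|_1\le c_k\Theta$, where $c_0=1$ and $c_k=2^{k+4}c_{k-1}$. For $k=0$ this is immediate.

For $k\ge1$, sum out the sites one at a time. At each step, split the current function into four slices by the letter being summed out. All slices except one with the largest support have fewer than $2^k$ nonzero values. Their marginals on at most $k-1$ sites are restrictions of marginals of $f$ on at most $k$ sites. By induction, each of these three slices has $\ell_1$ norm at most $c_{k-1}\Theta$.

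The step therefore lowers the $\ell_1$ norm by at most $6c_{k-1}\Theta$. The norm can drop only if the support shrinks, which happens fewer than $2^{k+1}$ times. The final norm is at most $\Theta$, and the claim follows.

Now let $T$ be the random set of sites at which $q$ was drawn uniformly. By Parseval's identity, the expectation in the lemma equals $\mathbb E\|f_T\|_2^2$. With probability at least $p^k$, the set $T$ contains a set attaining $\Theta$. In that case $\|f_T\|_2^2\ge2^{-k-1}\Theta^2\ge2^{-k-1}c_k^{-2}\|f\|_2^2$. ∎

**Theorem 4** (Product Pauli settings attain the exponent). *Let $1\le k<n$. A nonadaptive product Pauli protocol learns every Lindbladian with $|S_D|\le D=2^{k+1}-2$, and with an arbitrary Hamiltonian, from*
$$
\widetilde O\Big(2^{O(k^2)}\binom nk\frac{\Gamma^2}{\varepsilon^2}\Big)
$$
*shots, each of duration at most $1/(2\Gamma)$.*

*Proof.* *Settings.* Put $p=k/(2n)$. Independently at each qubit, with probability $3p/4$ prepare and measure in the same random Pauli basis. Otherwise use a uniformly random ordered pair of distinct bases.

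Fix $s\ne0$. Call a shot *usable* if the two bases differ at every site of $\operatorname{supp}s$. This has probability $u_s\ge(1-p)^n\ge2^{-k}$. In a usable shot, define $q\in\mathsf P$ with $q+s\in\mathsf M$ as follows.

- Outside $\operatorname{supp}s$, let $q_i$ be the common basis if the bases agree, and $I$ otherwise. Its law is $\eta_p$.
- On $\operatorname{supp}s$, there is exactly one valid $q_i$. It equals $I$ or $s_i$ with probability $1/3$ each, and each other letter with probability $1/6$. This is the law of an $\eta_{2/3}$ letter plus an independent uniform element of $\{I,s_i\}$.

Given usability, the letters of $q$ are independent.

*Conditioning.* For any set $C$ of at most $D$ labels, let $I_s=(C\cup\{0\})+\{0,s\}$. Consider the matrix $\mathsf G_{ab}=\mathbb E(-1)^{[a+b,q]}$ on $I_s$. It is a principal submatrix of $\mathsf G^{\rm on}\otimes\mathsf G^{\rm off}$. These factors are the analogous matrices on the restrictions of $I_s$ to $\operatorname{supp}s$ and to its complement.

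There are fewer than $2^{k+2}$ restrictions of the first kind and fewer than $2^{k+1}$ of the second. Apply Lemma 5 to each factor. For $\mathsf G^{\rm on}$, first condition on the added elements of $\{I,s_i\}$, which only change the signs of $f$. We obtain $\mathsf G\succeq\lambda\,\mathrm{Id}$ for a number $\lambda=2^{-O(k^2)}p^k\le1$ that does not depend on $C$ or $s$.

*Estimation.* Let $\xi=\varepsilon\sqrt\lambda/(4D+4)$, and choose $r=O(\log(\Gamma/\xi))$ with $2\zeta\le\xi$. Apply Lemma 2 to a separate batch of shots. Let $C$ consist of the nonzero $u\in U$ whose estimated rate exceeds $\xi$. Then $C\subseteq S_D$, and $A_{uu}\le2\xi$ for $u\notin C$. By positivity, $|f_s(b)|\le2\xi$ for $b\notin I_s$, and at most $D$ of these values are nonzero.

For $a\in I_s$, put $\psi_a(q)=\sum_{b\in I_s}(\mathsf G^{-1})_{ab}(-1)^{[b,q]}$. Then $\mathbb E\psi_a^2\le1/\lambda$, and $\mathbb E[\psi_a(-1)^{[b,q]}]=\mathbf 1\{a=b\}$ for $b\in I_s$. By Eq. (S2), the sample
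$$
u_s^{-1}\,\mathbf 1\{\text{usable}\}\,\psi_a(q)\,Y_s(q)
$$
estimates $f_s(a)$ with bias at most $\lambda^{-1/2}(\zeta+2D\xi)\le\varepsilon/2$. Its second moment is at most $2^kB^2/\lambda$.

Apply the median of means to all distinct $a,b\in U$ with $a\in I_{a+b}$. Every other off-diagonal coefficient has modulus at most $2\xi$ and is set to zero. Since $1/\lambda\le2^{O(k^2)}\binom nk$, both batches have the stated size. The sets $U$ and $C$ enter only the postprocessing. ∎

## IV. The Bell-pair protocol and guarantee

We assume that $n$ is odd until the end of Sec. IV D.

### A. Twisted pairings

A *random Bell basis* is drawn as follows. Choose a uniform perfect matching of $[n]\cup\{*\}$, where $*$ is a dummy point. The qubit matched with $*$ receives the subspace $\{I,P\}$ for a uniform letter $P\in\{X,Y,Z\}$. Every other pair, called a *link*, receives a uniform bijection $\sigma$ between the letters $X,Y,Z$ at its two ends, and with it the subspace
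$$
\{II,\ X\sigma(X),\ Y\sigma(Y),\ Z\sigma(Z)\}.
$$
The joint eigenbasis of this subspace is the Bell basis up to single-qubit Clifford gates. It can be prepared or measured with one CNOT.

Let $\mathbb P_0$ be the law under which $\mathsf P$ and $\mathsf M$ are independent random Bell bases. The links of the two matchings split the qubits into one path, possibly a single qubit, and alternating cycles. A pair used by both matchings counts as a cycle.

Composing the bijections around a cycle gives a permutation of $\{X,Y,Z\}$. Call the cycle *twisted* if this permutation has no fixed letter, which happens with probability $1/3$. The protocol draws the matchings uniformly and then conditions every cycle to be twisted. Its law $\mathbb P$ satisfies
$$
\frac{d\mathbb P}{d\mathbb P_0}=\prod_{\text{cycles}}3\cdot\mathbf 1\{\text{the cycle is twisted}\}. \tag{S4}
$$

On each cycle and on the path, an element of $\mathsf P\cap\mathsf M$ is determined by any one of its letters. It vanishes on twisted cycles, and it has at most two possible letters at an end of the path. Hence, for every $s$, **at most two labels $q$ satisfy $q\in\mathsf P$ and $q+s\in\mathsf M$.**

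For $|x|\le1/6$, define a distribution on letters by $\nu_x(I)=(1+3x)/4$ and $\nu_x(X)=\nu_x(Y)=\nu_x(Z)=(1-x)/4$. All four values are at least $1/8$. For a label $q$, write $\nu_x(q)=\prod_i\nu_x(q_i)$.

**Lemma 6** (A random Bell basis contains each label often enough). *Let $\pi(q)=\mathbb P_0[q\in\mathsf P]$. Then $\pi(q)\gtrsim\sqrt{\nu_x(q)}$ for all $q$ and all $|x|\le1/6$.*

*Proof.* Let $V_q$ be $\operatorname{supp}q$, with $*$ added if the weight of $q$ is odd. Put $2l=|V_q|$ and $2n'=n+1$. We have $q\in\mathsf P$ exactly when $V_q$ is a union of pairs and each of these $l$ pairs fits the letters of $q$. Each pair fits with probability $1/3$, so
$$
\pi(q)=3^{-l}\,\frac{(2l-1)!!\,(2n'-2l-1)!!}{(2n'-1)!!}.
$$
Stirling's formula gives $(2l-1)!!=\Theta((2l/e)^l)$ uniformly for $l\ge0$. Therefore
$$
\pi(q)\gtrsim3^{-l}\Big(\frac l{n'}\Big)^l\Big(1-\frac l{n'}\Big)^{n'-l}\ge\nu_x(X)^l\,\nu_x(I)^{n'-l},
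$$
because $y^l(1-y)^{n'-l}$ is maximal at $y=l/n'$. The square of the right side is $\nu_x(q)$ times one extra factor, which is at least $1/8$. ∎

### B. Reweighting an input–output pair

Let $d(q,o)$ be the number of sites at which exactly one of $q$ and $o$ is the identity.

**Lemma 7** (Every pair of distinct labels has a bounded weight). *For $q\ne o$ there is an efficiently computable function $L_{q,o}\ge0$ of the setting that vanishes unless $q\in\mathsf P$ and $o\in\mathsf M$, and that satisfies*
$$
\mathbb E_{\mathbb P}L_{q,o}=1,\qquad L_{q,o}\le\bar L_{q,o}:=\frac1{\pi(q)\pi(o)}\sqrt{\frac{6n}{d(q,o)+1}} .
$$

*Proof.* Let $\mathcal F=\{q\in\mathsf P,\ o\in\mathsf M\}$ and $V=\operatorname{supp}q\cap\operatorname{supp}o$. We work under $\mathbb P_0$ conditioned on $\mathcal F$. The two matchings then restrict to independent uniform matchings of $V_q$ and $V_o$. Given the matchings, the bijections are independent. Each is uniform among two choices if its link carries nonidentity letters, and among all six otherwise.

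A cycle not contained in $V$ has a link of the second kind. It is therefore twisted with probability $1/3$, and its factor in Eq. (S4) has mean one. Only cycles inside $V$ need attention.

Let $e=|V_o|$. Fix the preparation matching, and let $j$ be the number of its links inside $V$. Regard these links as $j$ open strands, and repeatedly reveal the measurement partner of one end of a strand. After $l$ steps there are $e-2l-1$ equally likely partners, and exactly one of them closes the strand into a cycle. Any other partner either joins two strands, or attaches the strand to a point that lies on no cycle inside $V$, in which case we discard the strand. Either way one strand disappears. The first $i\le j$ steps thus close no cycle with probability
$$
\Xi(e,i)=\prod_{l=0}^{i-1}\frac{e-2l-2}{e-2l-1}\ \ge\ \sqrt{\frac{e-2i-1}{e-1}}\qquad(2i<e). \tag{S5}
$$
The inequality follows by telescoping $\frac{y-2}{y-1}\ge\sqrt{\frac{y-3}{y-1}}$. Note that $e-1\le n$.

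*Case 1: $V_q$ or $V_o$ differs from $V$.* By the symmetry between $\mathsf P$ and $\mathsf M$, assume that $v:=|V_o\setminus V|\ge|V_q\setminus V|$. Then $v\ge\max\{1,d/2\}\ge(d+1)/3$, where $d=d(q,o)$. Set
$$
L_{q,o}=\frac{\mathbf 1\{\mathcal F\text{ holds and no cycle lies inside }V\}}{\pi(q)\,\pi(o)\,\Xi(e,j)} .
$$
Its mean under $\mathbb P$ is one by Eqs. (S4) and (S5). The number $e-2j$ is even and at least $v$, so $e-2j-1\ge v/2$. Hence $\Xi(e,j)\ge\sqrt{(d+1)/(6n)}$.

*Case 2: $V_q=V_o=V$.* Now $d=0$ and $e=2j\ge2$. The set $V$ forms a single cycle with probability $\Xi(e,j-1)\ge n^{-1/2}$. This cycle contains all $w\ge1$ sites with $q_i\ne o_i$.

To find the probability that it is twisted, choose a site $i_0\in V$ and transport the letter $q_{i_0}$ around the cycle, starting along the preparation link. Call the transported letter *marked* if it agrees with $q$ on a preparation link, or with $o$ on a measurement link. A link keeps a marked letter marked, and it sends an unmarked letter to a uniformly random unmarked one. A site with $q_i=o_i$ changes nothing. A site with $q_i\ne o_i$ unmarks a marked letter, and it marks an unmarked letter with probability $1/2$.

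After the full turn, the permutation therefore fixes $q_{i_0}$ with probability $\frac13+\frac23(-\frac12)^w$. Switching between the two choices on the first link changes the parity of the permutation without changing the image of $q_{i_0}$. A permutation of three letters that moves $q_{i_0}$ has no fixed letter exactly when it is even. So the cycle is twisted with probability $(1-(-\frac12)^w)/3$. Set
$$
L_{q,o}=\frac{\mathbf 1\{\mathcal F\text{ holds and }V\text{ is one cycle}\}}{\pi(q)\,\pi(o)\,\Xi(e,j-1)\,\big(1-(-\tfrac12)^w\big)} .
$$
Its mean is one by Eq. (S4). The bound holds because $1-(-\frac12)^w\ge\frac34\ge6^{-1/2}$. ∎

### C. A signed substitute for the uniform distribution

Fix $s\ne0$ of weight $w$. If we reweighted $q$ to the uniform distribution, Lemmas 6 and 7 would bound the second moment only by a multiple of $\sqrt{n/w}$. We instead use a broader signed measure with almost the same Walsh transform.

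Let $z$ be uniform on $[-1,1]$, and let $\varphi_j$ be the Legendre polynomials. The kernel $K(z)=\sum_{j=0}^r(2j+1)\varphi_j(0)\varphi_j(z)$ satisfies
$$
\mathbb E[K(z)z^j]=\mathbf 1\{j=0\}\quad(0\le j\le r),\qquad\mathbb EK^2\le(r+1)^2. \tag{S6}
$$
Put $x=z/(6\sqrt w)$ and define
$$
\mu_s(q)=\mathbb E\Big[K(z)\,4^{-w}\prod_{i\notin\operatorname{supp}s}\nu_x(q_i)\Big].
$$

**Lemma 8** (The signed measure isolates one coefficient at a cost independent of $n$). *We have $\sum_q\mu_s(q)=1$, $\sum_q|\mu_s(q)|\le r+1$, and*
$$
\Big|\sum_q\mu_s(q)(-1)^{[b,q]}\Big|\le(r+1)\,6^{-r-1}\qquad(b\ne0), \tag{S7}
$$
$$
\sum_q\mu_s(q)^2\,\bar L_{q,q+s}\lesssim r^2. \tag{S8}
$$

*Proof.* The first two claims follow from Eq. (S6). Under $\nu_x$, every nontrivial single-site character has mean $x$. The sum in Eq. (S7) therefore vanishes if $b$ meets $\operatorname{supp}s$, and it equals $\mathbb E[K(z)x^{\operatorname{wt}(b)}]$ otherwise. This is zero for $\operatorname{wt}(b)\le r$, and at most $6^{-r-1}\mathbb E|K|$ in modulus for larger weights.

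For Eq. (S8), expand the square using independent copies $z,z'$ with corresponding $x,x'$. Apply Lemma 6 to $q$ with parameter $x$, and to $q+s$ with parameter $x'$. The quantity $d=d(q,q+s)$ depends only on the letters of $q$ on $\operatorname{supp}s$, so the sum over $q$ factorizes:
$$
\sum_q\mu_s(q)^2\bar L_{q,q+s}\lesssim\sqrt n\;\mathbb E_{z,z'}\big[\,|K(z)K(z')|\,\Sigma_{\rm off}\,\Sigma_{\rm on}\big].
$$
Here
$$
\Sigma_{\rm off}=\Big(\sum_P\sqrt{\nu_x(P)\nu_{x'}(P)}\Big)^{n-w},\qquad
\Sigma_{\rm on}=\mathbb E_q\Big[\frac1{\sqrt{d+1}}\prod_{i\in\operatorname{supp}s}\frac1{\sqrt{16\,\nu_x(q_i)\,\nu_{x'}(q_i+s_i)}}\Big],
$$
where $P$ ranges over the four letters and $q$ is uniform on $\operatorname{supp}s$.

The total variation distance between $\nu_x$ and $\nu_{x'}$ is $\frac34|x-x'|$. A Bhattacharyya coefficient is at most $\sqrt{1-\mathrm{TV}^2}$, so
$$
\Sigma_{\rm off}\le e^{-(n-w)(x-x')^2/4}=\exp\Big(-\frac{(n-w)(z-z')^2}{144\,w}\Big).
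$$
For every $z$, it follows that $\mathbb E_{z'}\Sigma_{\rm off}\lesssim\min\{1,\sqrt{w/(n-w)}\}\lesssim\sqrt{w/n}$.

For a uniform letter $P$, write $4\nu_x(P)=1+y$. Then $\mathbb Ey=0$, $\mathbb Ey^2=3x^2$ and $y\ge-\frac12$. On this range $(1+y)^{-2}\le1-2y+8y^2$, so
$$
\mathbb E(4\nu_x(P))^{-2}\le1+24x^2\le1+\frac2{3w}.
$$
By Cauchy–Schwarz, the same bound holds for $\mathbb E[16\nu_x(P)\nu_{x'}(P+s_i)]^{-1}$. Moreover, $d$ is binomial with parameters $(w,\frac12)$, so $\mathbb E(d+1)^{-1}\le2/(w+1)$. A second use of Cauchy–Schwarz gives
$$
\Sigma_{\rm on}\le\sqrt{\frac2{w+1}}\,\Big(1+\frac2{3w}\Big)^{w/2}\lesssim w^{-1/2}.
$$

Finally, use $|K(z)K(z')|\le(K(z)^2+K(z')^2)/2$ and the symmetry of $\Sigma_{\rm off}$. The total is at most a constant times $\sqrt n\cdot w^{-1/2}\cdot\sqrt{w/n}\cdot\mathbb EK^2\le(r+1)^2$. ∎

### D. The main guarantee

For $s\ne0$ and any label $a$, one Bell-pair shot yields the sample
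$$
X_{a,s}=\overline{\omega(a,a+s)}\sum_{q\in\mathsf P,\ q+s\in\mathsf M}\mu_s(q)\,L_{q,q+s}\,(-1)^{[a,q]}\,Y_s(q). \tag{S9}
$$
The distribution of the setting depends on neither $a$ nor $s$.

**Theorem 5** (The overall performance guarantee). *Let $\|\mathcal L^\dagger\|_{\infty\to\infty}\le\Gamma$ and $0<\varepsilon\le\Gamma$. With probability at least $1-\delta$, Algorithm 1 estimates every $h_s$ and $A_{uv}$ within $\varepsilon$. It uses $\widetilde O(\Gamma^2/\varepsilon^2)$ nonadaptive, ancilla-free shots and $\widetilde O(\Gamma/\varepsilon^2)$ total evolution time, with no dependence on $n$. Each preparation and each measurement uses at most one layer of CNOT gates. The classical running time is polynomial in $n$, $\Gamma/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* First let $n$ be odd. Since $\mathbb E_{\mathbb P}L_{q,q+s}=1$, Lemmas 1 and 8 give
$$
\big|\mathbb EX_{a,s}-R_{a,a+s}\big|\le(r+1)\big(\zeta+3\Gamma\,6^{-r-1}\big).
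$$
A suitable $r=O(\log(e+\Gamma/\varepsilon))$ makes this at most $\varepsilon/2$. The sum in Eq. (S9) has at most two terms, and $\mathbb EL_{q,q+s}^2\le\bar L_{q,q+s}$. By Eq. (S8),
$$
\mathbb E|X_{a,s}|^2\le2B^2\sum_q\mu_s(q)^2\bar L_{q,q+s}\lesssim\Gamma^2r^8 .
$$

Apply Lemma 2 with $\xi=\varepsilon$. It supplies the diagonal coefficients and shows that all coefficients outside $U\times U$ may be set to zero. The median of means estimates the remaining ones simultaneously from $O(\Gamma^2r^8\varepsilon^{-2}\log(4|U|^2/\delta))$ Bell-pair shots. The bound on $|U|$ is known in advance, so this number can be fixed in advance too. Every shot lasts at most $1/(2\Gamma)$.

The labels $q$ in Eq. (S9) are found by linear algebra over $\mathbb F_2$. The weights $L_{q,q+s}$ are explicit, and $\mu_s(q)$ is the integral of an explicit polynomial of degree at most $n+r$. This gives the classical running time.

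For even $n$, set aside qubit 1 in half of the shots and qubit 2 in the other half. Prepare and measure the spare qubit in independent random Pauli bases, and use twisted pairings on the remaining $n-1$ qubits. For each $s\ne0$, use a half in which $s$ is nontrivial on those $n-1$ qubits.

Extend $\mu_s$ by the uniform distribution on the spare letter. Multiply $L_{q,q+s}$ by the indicator that the spare letters of $q$ and $q+s$ fit the chosen bases, divided by the probability of this event, which is at least $1/9$. Equation (S9) now has at most four terms. The bias bound is unchanged, and the second moment grows by at most a constant factor. ∎

**Corollary 1** (Entrywise process tomography at depth one). *All entries of the $\chi$-matrix of any $n$-qubit channel can be estimated within $\varepsilon$ from $\widetilde O(\varepsilon^{-2})$ nonadaptive, ancilla-free uses, with one CNOT layer before the channel and one after.*

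*Proof.* Repeat the proofs of Lemma 2 and Theorem 5 with the channel in place of $e^{t\mathcal L}$ and $\chi$ in place of $R$. Take $\kappa=B=\Gamma=1$ and $\zeta=0$. Positivity gives the required bound $\sum_a|\chi_{a,a+s}|\le1$. ∎
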